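# Fundamental Ranging Bounds for SPAD Signals under Arbitrary Illumination and Gating

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-of-flight system based on a single-photon avalanche diode (SPAD) must choose a transmitted waveform and a way to operate the detector. Either choice may adapt to earlier detections. We optimize over all such choices, for any dead time, peak power and positive ambient flux.

We find the largest information on depth exactly, at every exposure time. We also find the exact exponential tradeoff between resolution and failure probability, when the pixel reports a short list of candidate depths. For a single reported depth, the tradeoff is exact near the resolution limit. A fixed pseudo-random waveform and a free-running detector attain both limits, so adaptation improves neither.

The same proofs give the capacity and high-rate error exponent of the Poisson channel with dead time, with or without feedback. Under an average power limit, an adaptive waveform can help. Its largest possible gain in information rate is the factor $e/(e-1)$.

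## 1 Introduction

A SPAD measures depth by timing photons that return from a modulated source. Each detection blinds the pixel for a dead time, including detections of ambient light. The waveform therefore affects both what a detection reveals and how many detections are possible.

Dvir, Torem, Gupta and Schechner [1] compared three operation modes under stationary flux: free-running timestamps, binary bins and timestamped bins. They left open the bounds and optimal modes for active sensing, where the transmitted sequence is also free. A Cramér–Rao bound does not settle this question. Sharp edges make the Fisher information on delay arbitrarily large, and a local bound ignores confusion between distant depths. We therefore bound the mutual information and the probability of missing the true depth.

Our key observation is that the active problem is solved by the passive likelihood. Under a constant rate $\lambda$, a record with $N$ detections and live time $L$ has likelihood $\lambda^Ne^{-\lambda L}$. Replace the two occurrences of $\lambda$ by suitable constants $\mu$ and $c$, and integrate over all records. The logarithm of this integral bounds the information carried by every waveform, and both timestamped modes attain it (Theorem 1).

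It follows that the number of resolvable depths grows with the exposure time $T$ as $e^{CT}$, where

$$
C=\frac{W_0(\mu\tau e^{c\tau})}{\tau}-c .\tag{1}
$$

Here $\tau$ is the dead time, $W_0$ is the Lambert function, and $\mu,c$ are given in Eq. (5). The same formula, with a family of constants in place of $\mu,c$, gives the best failure exponent (Theorem 2). Theorem 3 treats an average power limit.

**Scope.** We consider one pixel, a static target, known signal and ambient levels, and a non-paralyzable dead time. The impossibility bounds hold for any modulation bandwidth. The constructions assume exact timestamps and arbitrarily fast modulation.

## 2 Related Work

**Active single-photon imaging.** Asynchronous and adaptive gating reduce dead-time distortion [2], [3]. Jorgensen and Johnson derive estimation bounds and optimal gating for periodically illuminated detectors [4], [5]. There the illumination is given, whereas here it is optimized jointly with the gate. Pseudo-random modulation is an established lidar technique [6]. We show that it is optimal and find its duty cycle.

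**Photon channels.** Without dead time, the capacity was found by Kabanov [7] and Davis [8], and the error exponent by Wyner [9]. Lapidoth [10] treated feedback without ambient light. The Rényi capacities appear in [11].

With dead time, the blocking factor $1/(1+\tau r)$ at flux $r$ is familiar from analyses of particular links [12], [13]. Without ambient light, a SPAD with feedback is closely related to the timing channels of Anantharam and Verdú [14]. We know of no earlier exact finite-exposure limit or error exponent that allows dead time together with arbitrary waveforms and gates.

**Methods.** Eq. (8) is a point-process version of Muroga's capacity formula [15]. The random-coding step follows Gallager [16]. The blockwise change of measure follows Augustin's method, as developed by Nakiboğlu [17]. The constant $1-1/e$ also arises in scheduling with blocking [18].

## 3 Mathematical Preliminaries

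### 3.1 Active SPAD Measurement Models

The round-trip delay $\theta$ is uniform on $[0,\Theta]$. The waveform $s(u)\in[0,A]$ is expressed as a rate of detectable returned photons. The incident rate is

$$
\lambda_\theta(t)=\lambda_0+s(t-\theta)\in[\lambda_0,\lambda_1],\qquad \lambda_0>0,\quad\lambda_1=\lambda_0+A .
$$

The pixel is *live* if its gate is open and it has made no detection in the preceding time $\tau>0$. A photon is detected exactly when the pixel is live. The *record* $y$ lists the detection times $t_1<\dots<t_N$ in $[0,T]$. The total live time is $L$.

A *system* consists of a gate and a waveform. Each may depend predictably on earlier detections. A waveform without this dependence is *fixed*. A random seed known to the estimator is allowed, and is suppressed in the notation.

The modes of [1] are the following.

**(M1) Free-running timestamps.** The gate is always open.

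**(M2) Binary bins.** There are $B$ bins, with $T=B(\tau_{\rm sense}+\tau)$. Each begins with a sensing window of length $\tau_{\rm sense}$, which closes at its first detection. One bit per bin is reported.

**(M3) Timestamped bins.** The bins are as in M2, and the detection times are reported.

Live time and dead time are disjoint. Hence

$$
L+N\tau\le T+\tau\ \text{ for every gate},\qquad L+N\tau\ge T\ \text{ in M1}.\tag{2}
$$

### 3.2 Likelihoods

We use two standard facts [19]. Let $g$ be a predictable rate with values in $[\lambda_0,\lambda_1]$. First, the record has the probability density

$$
p_g(y)=\prod_{i=1}^Ng(t_i)\,\exp\Big(-\int_{\rm live}g\,dt\Big)\tag{3}
$$

on the set of records permitted by the gate. Second, for bounded predictable $h$,

$$
\sum_ih(t_i)-\int_{\rm live}hg\,dt\quad\text{has mean }0\text{ and variance }\ \mathbb E_g\!\int_{\rm live}h^2g\,dt .\tag{4}
$$

We write $P_\theta=p_{\lambda_\theta}$, and $\bar P$ for its average over $\theta$. Mutual information is $I=I(\theta;y)$, in nats. Relative entropy is $\mathrm{KL}$.

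## 4 Likelihood Identity and Information Bound

Define

$$
\mu=\frac1e\left(\frac{\lambda_1^{\lambda_1}}{\lambda_0^{\lambda_0}}\right)^{1/A},\qquad c=\frac{\lambda_0\lambda_1}{A}\ln\frac{\lambda_1}{\lambda_0},\qquad f(r)=r\ln\frac\mu r+r-c .\tag{5}
$$

The function $f$ is strictly concave, vanishes at $\lambda_0$ and $\lambda_1$, and peaks at $\mu$. It follows that $\lambda_0<c<\mu<\lambda_1$.

The constant $C$ of Eq. (1) is the unique solution of

$$
c+C=\mu e^{-C\tau}.\tag{6}
$$

It is positive. Denote the common value in Eq. (6) by $\nu$. For a given gate, set

$$
w(y)=\mu^Ne^{-cL},\qquad Z=\int w(y)\,dy .
$$

**Theorem 1.**

*(a) Every system satisfies $I\le\ln Z\le\ln Z_{\rm M1}\le C(T+\tau)$.*

*(b) In M1 and in M3, at every exposure time, the supremum of $I$ over fixed waveforms tends to $\ln Z$ as $\Theta\to0$.*

*(c) In M1, for every $\Theta$, this supremum is at least $CT$.*

The proof occupies Secs. 4.1–4.3.

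### 4.1 Arbitrary Gates and Waveforms

By Eqs. (3,4), every predictable rate $g$ satisfies

$$
\mathbb E_g\ln\frac{w}{p_g}=\mathbb E_g\int_{\rm live}f(g)\,dt .\tag{7}
$$

Insert $w$ in $I=\mathbb E\ln(P_\theta/\bar P)$ and use Eq. (7). This gives the identity

$$
I=\ln Z-\mathrm{KL}\big(\bar P\,\|\,w/Z\big)-\mathbb E\int_{\rm live}f(\lambda_\theta)\,dt .\tag{8}
$$

Both subtracted terms are non-negative, so $I\le\ln Z$. The last term vanishes for on–off waveforms. Such a waveform is optimal when its delay-averaged record has the density $w/Z$.

To compare gates, note that

$$
Z=\mathbb E_\mu\, e^{(\mu-c)L},\tag{9}
$$

where the expectation is under the stationary flux $\mu$. Measured in live time, the waits between detections are then independent exponentials, whatever the gate.

Couple all gates through the same waits. Accumulating live time $x$ takes real time at least $x+\tau n(x)$, where $n(x)$ counts the detections strictly before live time $x$. M1 attains equality. Thus M1 has the largest $L$ on every sample path, and $Z\le Z_{\rm M1}$.

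Finally, Eq. (6) gives

$$
w=p_\nu\,e^{C(L+N\tau)} .\tag{10}
$$

Eq. (2) now yields $\ln Z_{\rm M1}\le C(T+\tau)$. This proves part (a).

### 4.2 Free-running Timestamps

Let $r(u)\in[\lambda_0,\lambda_1]$ be a piecewise continuous *profile*. Divide time into chips of length $\Delta$. Independently, set $s=A$ on the chip starting at $u$ with probability $(r(u)-\lambda_0)/A$, and $s=0$ otherwise. We call a realization a *pseudo-random waveform*.

**Lemma 1.** *Fix $T$ and the mode M1 or M3. Let $\Theta\to0$ with $\Delta=\Theta^2$. If $r$ is constant, one may instead fix $\Theta$ and let $\Delta\to0$. Then, in probability over the waveform, $\bar P\to p_r$ in $L^1$ and*

$$
I\to\int p_r\ln\frac w{p_r}\,dy=\mathbb E_r\int_{\rm live}f(r)\,dt .\tag{11}
$$

The proof is in Sec. S1.

For a constant profile, $\mathbb E_rN=r\,\mathbb E_rL$. In M1, Eq. (2) therefore gives

$$
T\le(1+\tau r)\,\mathbb E_rL\le T+\tau .\tag{12}
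$$

Moreover, $f(r)-C\tau r=r\ln(\nu/r)+r-c\le C$, with equality at $r=\nu$. Hence

$$
C=\max_r\frac{f(r)}{1+\tau r}.\tag{13}
$$

Taking $r=\nu$ in Lemma 1 proves part (c). The corresponding duty cycle is $(\nu-\lambda_0)/A$.

For part (b), we need a profile with $p_r=w/Z$. Let $Z(t)$ be the value of $Z$ for a pixel that starts live at $t$ and runs until $T$. Set $Z(t)=1$ for $t\ge T$. Conditioning on the first detection gives, for $t<T$,

$$
Z'(t)=cZ(t)-\mu Z(t+\tau).
$$

Choose

$$
r(t)=\mu\frac{Z(t+\tau)}{Z(t)}=c-\frac{Z'(t)}{Z(t)} .\tag{14}
$$

By Eq. (9), $Z(t)$ is non-increasing. Thus $c\le r(t)\le\mu$, and the profile is admissible.

In Eq. (3), a live interval $[u,v]$ now contributes $e^{-c(v-u)}Z(v)/Z(u)$. A detection at $v$ contributes $\mu Z(v+\tau)/Z(v)$. The product telescopes to $w/Z(0)$. By Eq. (11), $I\to\ln Z_{\rm M1}$.

This also explains why feedback is unnecessary. The illumination matters only while the pixel is live, and its best profile then depends on the clock alone.

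### 4.3 Timestamped Bins

In M3, the integral $Z$ factors over bins. At position $t$ in a sensing window, the integral over the rest of that bin is

$$
z(t)=1+\Big(\frac\mu c-1\Big)\big(1-e^{-c(\tau_{\rm sense}-t)}\big).
$$

The profile $r=\mu/z=c-z'/z$ lies in $[c,\mu]$. The same telescoping gives $p_r=w/Z$, with $Z=z(0)^B$. This completes the proof of Theorem 1. ∎

Thus the exact information rate of M3, for a narrow delay range, is

$$
C_{\rm M3}=\frac{\ln\left[1+(\mu/c-1)(1-e^{-c\tau_{\rm sense}})\right]}{\tau_{\rm sense}+\tau}.\tag{15}
$$

### 4.4 Binary Bins

In M2, $I\le B\ln2$, even if the gate is modulated inside the bins.

With unmodulated bins, the loss is greater. Changing the delay by $x$ changes the mean photon number of a bin by at most $Ax$. Coupling the bins in order shows that the law of the output changes by at most $ABx$ in total variation. This remains true if the waveform adapts to earlier bits.

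One estimate cannot be within $\varepsilon$ of two delays that are $3\varepsilon$ apart. Their two failure probabilities therefore sum to at least $1-3AB\varepsilon$. Hence the number of reliably resolved depths grows at most linearly in $T$.

## 5 Resolution and Outage Bound

We now turn from information to recovery. The pixel reports $J$ candidate delays. An *outage* occurs if none lies within

$$
\varepsilon=\tfrac12\Theta e^{-RT}
$$

of $\theta$. There are thus $e^{RT}$ depth cells. Let $P_{\rm out}$ be the outage probability, averaged over $\theta$.

For $\rho>0$, put $\beta=1/(1+\rho)$ and

$$
\mu_\rho=\left(\frac{\beta A}{\lambda_1^\beta-\lambda_0^\beta}\right)^{1/(1-\beta)},\qquad c_\rho=\frac{\lambda_0^\beta\mu_\rho^{1-\beta}-\beta\lambda_0}{1-\beta}.\tag{16}
$$

Define $C_\rho$ and $\nu_\rho$ by

$$
\nu_\rho=c_\rho+C_\rho=\mu_\rho e^{-C_\rho\tau}.\tag{17}
$$

So $C_\rho$ is given by Eq. (1) with the constants (16). At $\rho=0$ we use $\mu,c,C,\nu$. Set

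$$
E(R)=\sup_{\rho\ge0}\rho\,(C_\rho-R).
$$

**Theorem 2.** *Fix $\lambda_0,A,\tau,\Theta$ and $R>0$. Let $T\to\infty$.*

*(a) Every system with list size $J=e^{o(T)}$ satisfies*

$$
P_{\rm out}\ge e^{-E(R)T-o(T)} .
$$

*If $R>C$, then $P_{\rm out}\to1$.*

*(b) Fix $J$ and $0<\rho\le J$. In M1, some fixed pseudo-random waveform with the constant profile $r_\rho=\nu_\rho+\rho C_\rho$ achieves*

$$
P_{\rm out}\le O(T^\rho)\,e^{-\rho(C_\rho-R)T}.
$$

*(c) For every $0<R<C$, the optimal exponent equals $E(R)>0$ once $J$ exceeds a finite constant. There is $R_1<C$ such that $J=1$ suffices for $R_1<R<C$.*

Parts (a) and (b) are proved in Secs. S3 and S4. Sec. S2 shows that $C_\rho$ is continuous on $[0,\infty)$, is below $C$ for $\rho>0$, and tends to zero as $\rho\to\infty$. So the supremum defining $E(R)$ is attained, and it is positive for $R<C$. Part (c) follows, with $R_1=\max_{\rho\ge1}C_\rho$.

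The main step for part (a) is an inequality that holds record by record. The constants (16) are chosen so that

$$
\tilde\lambda:=\lambda^\beta\mu_\rho^{1-\beta}\ \ge\ \beta\lambda+(1-\beta)c_\rho\tag{18}
$$

holds with equality at $\lambda_0$ and $\lambda_1$. By concavity, it holds between them. Substitution in Eq. (3) gives

$$
p_{\tilde\lambda}\le p_\lambda^\beta\,\big(\mu_\rho^Ne^{-c_\rho L}\big)^{1-\beta}.
$$

By Eq. (17), this is equivalent to

$$
\ln\frac{p_{\tilde\lambda}}{p_\lambda}\le\rho\left[C_\rho(L+N\tau)-\ln\frac{p_{\tilde\lambda}}{p_{\nu_\rho}}\right].\tag{19}
$$

At $\rho=0$ we take $\tilde\lambda=\lambda$, and Eq. (19) is trivial. No assumption on the gate or waveform was used. Dead time enters only through the budget (2).

The proofs also cover communication, where one of $e^{RT}$ messages selects an arbitrary waveform in $[0,A]$.

**Corollary.** *The peak-limited Poisson channel with dead time has capacity $C$. For $R_1<R<C$, its optimal error exponent is $E(R)$. Neither quantity is increased by feedback or adaptive gating.*

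## 6 Bound Under an Average Power Limit

Now impose also $\mathbb E\int_{-\Theta}^Ts(u)\,du\le PT$, with $P>0$. Let $C_{\rm ad}(P)$ be $\limsup_{T\to\infty}T^{-1}\sup I$, where the supremum is over delay ranges and all systems. Define $C_{\rm fix}(P)$ in the same way for fixed waveforms, still allowing any gate.

**Theorem 3.** *For all parameters,*

$$
C_{\rm ad}(P)=\max\left\{\frac{f(r)}{1+\tau r}:\ r\in[\lambda_0,\lambda_1],\ \ \frac{r-\lambda_0}{1+\tau r}\le P\right\},\tag{20}
$$

$$
(1-1/e)\,C_{\rm ad}(P)\le C_{\rm fix}(P)\le C_{\rm ad}(P).\tag{21}
$$

*The lower bound is achieved in M3. The constant $1-1/e$ cannot be increased.*

**Upper bound in Eq. (20).** We may assume $\mathbb EL>0$. Let $\bar r=\mathbb EN/\mathbb EL$, which lies in $[\lambda_0,\lambda_1]$. By Eq. (7),

$$
I\le\mathbb E\ln\frac{P_\theta}{p_{\bar r}}\le\mathbb E\ln\frac w{p_{\bar r}}=f(\bar r)\,\mathbb EL .
$$

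If $\bar r=\lambda_0$, this is zero. Otherwise, the time and energy budgets give

$$
(1+\tau\bar r)\,\mathbb EL\le T+\tau,\qquad(\bar r-\lambda_0)\,\mathbb EL\le PT .
$$

So there is $r\in(\lambda_0,\bar r]$ with

$$
\frac{r-\lambda_0}{1+\tau r}=\frac{(\bar r-\lambda_0)\,\mathbb EL}{T+\tau}\le P .
$$

Concavity gives $f(\bar r)/(\bar r-\lambda_0)\le f(r)/(r-\lambda_0)$. Hence $I\le(T+\tau)f(r)/(1+\tau r)$.

**An adaptive waveform.** Let $r$ attain Eq. (20). Use Lemma 1 in M1, with this constant profile and $\Theta\to0$. After each detection $t_i$, switch the source off during $(t_i,t_i+\tau-\Theta)$. The removed light would have arrived during dead time, so the law of the record is unchanged.

The source runs on at most $N+1$ intervals, of total length at most $L+(N+1)\Theta$. By Lemma 1 and Eqs. (12, S1), its limiting mean energy is at most $(r-\lambda_0)\mathbb E_rL\le P(T+\tau)$. The limiting information is at least $Tf(r)/(1+\tau r)$. Shortening the exposure by $2\tau$ meets the energy budget and proves Eq. (20).

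**A fixed waveform.** With the same $r$, use M3 with $\tau_{\rm sense}=1/r$. Apply the profile $r$ in the sensing windows, and switch the source off between them.

A bin lasts $(1+\tau r)/r$, uses energy $(r-\lambda_0)/r$ in the limit of Lemma 1, and has mean live time $(1-1/e)/r$. Thus the power is at most $P$, and the information rate is $(1-1/e)f(r)/(1+\tau r)$. Leaving one bin dark absorbs the fluctuation in energy. This proves Eq. (21).

**Sharpness.** For any system, comparison with the ambient-only density gives

$$
I\le\mathbb E\int_{\rm live}\Big[\lambda_\theta\ln\frac{\lambda_\theta}{\lambda_0}-\lambda_\theta+\lambda_0\Big]dt\le\ln\frac{\lambda_1}{\lambda_0}\ \mathbb E\int_{\rm live}(\lambda_\theta-\lambda_0)\,dt .
$$

The last expectation is the mean number of detected signal photons.

Split the exposure into $\lceil T/\tau\rceil$ windows of length at most $\tau$. Each holds at most one detection. For a fixed waveform, the signal photons are Poisson given $\theta$. A window receiving signal energy $x$ therefore contributes at most $1-e^{-x}$. By concavity,

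$$
C_{\rm fix}(P)\le\frac{1-e^{-P\tau}}\tau\ln\frac{\lambda_1}{\lambda_0}.
$$

Take $P=1/\tau$. The constraint in Eq. (20) is then slack, so $C_{\rm ad}(P)=C$. Let $A\to\infty$ with $\lambda_0$ fixed. Then $\mu\sim\lambda_1/e$ and $c=O(\ln A)$, so Eq. (6) gives $C\tau\sim\ln(\lambda_1/\lambda_0)$. Hence $C_{\rm fix}/C_{\rm ad}\to1-1/e$. ∎

## 7 Discussion

The table collects the peak-limited information rates.

| Mode | Ambient flux $\lambda_0\to0$ | Strong return $A\to\infty$ |
|---|---|---|
| M1 | $W_0(A\tau/e)/\tau$ | $\sim(\ln A)/\tau$ |
| M3 | $\ln(1+A\tau_{\rm sense}/e)/(\tau_{\rm sense}+\tau)$ | $\sim(\ln A)/(\tau_{\rm sense}+\tau)$ |
| M2 | $\le\ln2/(\tau_{\rm sense}+\tau)$ | $\le\ln2/(\tau_{\rm sense}+\tau)$ |

The ordering found in [1] persists in active sensing. Moreover, M1 is optimal among all modes, including adaptive ones.

Dead time does change the best waveform. For example, take $\lambda_0\tau=1$ and $A\tau=9$. The limit is about $0.46$ nats per dead time, at a duty cycle of $0.22$. A design that ignores dead time would use a duty cycle of $0.42$.

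Under an energy limit, a source can save light while the pixel is blind. A flash illuminator cannot do this separately for each pixel. Theorem 3 shows that, within a narrow depth range, a fixed waveform loses at most a fraction $1/e$ of the rate.

Three questions remain open here:

- the exponent for a single reported depth at rates below $R_1$;
- the exact value of $C_{\rm fix}(P)$;
- the best fixed waveform for M3 over a wide delay range, where the profile cannot be aligned with the bins.

## Supplementary Material

### S1 Proof of Lemma 1

The chips meeting $[-\Theta,T]$ form $O(\Delta^{-2})$ consecutive runs. By Hoeffding's inequality, the probability that the integral of $s$ over some run deviates from its mean by more than $x$ is at most

$$
2\Big(\frac{T+\Theta}{\Delta}+2\Big)^2\exp\left(-\frac{2x^2}{A^2\Delta(T+\Theta+2\Delta)}\right).\tag{S1}
$$

Partial chips contribute $O(\Delta)$. Hence $\int_U(\lambda_0+s-r)\,du\to0$ in probability, uniformly over intervals $U\subset[-\Theta,T]$.

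Fix a record whose detections are continuity points of $r$. Its live set is a union of boundedly many intervals. So the exponential factor of $P_\theta(y)$ converges to $\exp(-\int_{\rm live}r)$, uniformly in $\theta$.

The remaining factor is

$$
S(\theta)=\prod_i\big[\lambda_0+s(t_i-\theta)\big].\tag{S2}
$$

For $\Delta<\tau$, its terms use distinct chips. Its mean therefore tends to $\prod_ir(t_i)$.

The variables $S(\theta)$ and $S(\theta')$ are independent unless $\theta-\theta'$ is within $\Delta$ of some $t_i-t_j$. Thus the average of $S$ over $\theta$ has variance $O(\Delta/\Theta)$. Hence $\bar P(y)\to p_r(y)$ in probability.

Since $N\le T/\tau+1$, the record space has finite Lebesgue measure. On it, $w$ and all the densities lie between fixed positive constants. For an on–off waveform, Eq. (8) reads $I=\int\bar P\ln(w/\bar P)\,dy$. Bounded convergence and Eq. (7) give both claims. ∎

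### S2 Properties of the Constants

**Ordering.** Let $\rho>0$. The mean value theorem in Eq. (16) gives $\lambda_0<\mu_\rho<\lambda_1$. Equality in Eq. (18) at $\lambda_0$ gives $c_\rho>\lambda_0$. Strict inequality at $\lambda=\mu_\rho$ gives $c_\rho<\mu_\rho$. So $0<C_\rho<\mu_\rho-c_\rho$, and both $\nu_\rho$ and $\tilde\lambda$ lie in $[\lambda_0,\lambda_1]$.

**Limits.** The expressions for $\ln\mu_\rho$ and $c_\rho$ have removable singularities at $\beta=1$, with values $\ln\mu$ and $c$. All the constants are therefore smooth on $0\le\rho<\infty$.

As $\rho\to\infty$, both $\mu_\rho$ and $c_\rho$ tend to $A/\ln(\lambda_1/\lambda_0)$. So do $\nu_\rho$ and, uniformly in $\lambda$, the rate $\tilde\lambda$. In particular, $C_\rho\to0$.

**The profile $r_\rho$.** By definition, $r_\rho>c_\rho>\lambda_0$. Also,

$$
\beta r_\rho+(1-\beta)c_\rho=\nu_\rho<\lambda_1^\beta\mu_\rho^{1-\beta}=\beta\lambda_1+(1-\beta)c_\rho ,
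$$

so $r_\rho<\lambda_1$.

Let $\Lambda\in\{\lambda_0,\lambda_1\}$ have mean $r_\rho$, and put $m=\mathbb E\Lambda^\beta$. Averaging the equality case of Eq. (18) gives $m\mu_\rho^{1-\beta}=\nu_\rho$. By Eq. (17),

$$
m^{1+\rho}=\nu_\rho e^{-\rho C_\rho\tau}.\tag{S3}
$$

**Comparison with $C$.** Write $r=r_\rho$. Since $f(\Lambda)=0$, we have $\mathbb E[\Lambda\ln\Lambda]=f(r)+r\ln r$. Apply the strict Jensen inequality to $\Lambda^{\beta-1}=e^{(\beta-1)\ln\Lambda}$, under the law weighted by $\Lambda/r$. This gives $m^{1+\rho}>re^{-\rho f(r)/r}$. Therefore

$$
e^{-\rho C_\rho/r}\ge1-\frac{\rho C_\rho}r=\frac{\nu_\rho}r>e^{\rho C_\rho\tau-\rho f(r)/r}.
$$

By Eq. (13), $C_\rho<f(r)/(1+\tau r)\le C$.

### S3 Proof of Theorem 2(a)

For each record, the reported list covers delays of total length at most $2J\varepsilon$. So any probability density $Q$ that does not depend on $\theta$ satisfies

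$$
\frac1\Theta\int_0^\Theta Q(\text{no outage at }\theta)\,d\theta\le Je^{-RT}.\tag{S4}
$$

**Rates above $C$.** By Eq. (4), $\ln(P_\theta/w)$ equals $-\int_{\rm live}f(\lambda_\theta)\le0$ plus a centered term of variance $O(T)$. Eqs. (2,10) and Chebyshev's inequality give

$$
P_\theta\le e^{CT+T^{3/4}}p_\nu
$$

with $P_\theta$-probability $1-o(1)$, uniformly in $\theta$. If $R>C$, Eq. (S4) with $Q=p_\nu$ yields $P_{\rm out}\to1$.

**The exponent.** Fix $0<R'<R$. We construct a law under which outage is likely, and then bound its distance from the true law. Implicit constants depend only on $\lambda_0,A,\tau,R'$.

Put $k(x,v)=x\ln(x/v)-x+v$. By Sec. S2, there is $\rho_*$ at which $k(\tilde\lambda,\nu_{\rho_*})\le R'$ for every $\lambda\in[\lambda_0,\lambda_1]$.

Divide the exposure into $n=\lceil\sqrt T\rceil$ blocks of length $\ell=T/n$. Let $\Gamma$ consist of $n^2+1$ equally spaced points in $[0,\rho_*]$, including the endpoints.

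Given $\theta$ and the record before block $j$, consider three conditional densities for that block:

- $P_j$, with the true rate $\lambda_\theta$;
- $\tilde P_{j,\rho}$, with the rate $\tilde\lambda_\theta$ of Eq. (18);
- $Q_{j,\rho}$, with the constant rate $\nu_\rho$.

In all three, the system responds to the record by the same rules. Define

$$
\iota_j(\rho)=\mathrm{KL}(\tilde P_{j,\rho}\|Q_{j,\rho})=\tilde{\mathbb E}\int_{\text{live in block }j}k(\tilde\lambda_\theta,\nu_\rho)\,dt .
$$

Then $\iota_j(\rho_*)\le R'\ell$.

At adjacent points of $\Gamma$, the rates differ by $O(1/T)$ on every history. The two tilted processes can therefore be coupled to agree on the block, except with probability $O(\ell/T)$. The integrands are bounded and differ by $O(1/T)$. Hence $\iota_j$ changes by $O(\ell^2/T)=O(1)$ between adjacent points.

Let $\rho_j$ be the smallest point of $\Gamma$ with $\iota_j(\rho_j)\le R'\ell$. Then

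$$
\rho_j=0\quad\text{or}\quad\iota_j(\rho_j)\ge R'\ell-O(1).\tag{S5}
$$

Define two probability densities on whole records:

$$
\tilde P_\theta=\prod_j\tilde P_{j,\rho_j},\qquad Q=\prod_j\frac1{|\Gamma|}\sum_{\rho\in\Gamma}Q_{j,\rho}.
$$

Although $\rho_j$ depends on $\theta$, the density $Q$ does not.

Put $X_j=\ln(\tilde P_{j,\rho_j}/Q_{j,\rho_j})$ and $Y_j=\ln(\tilde P_{j,\rho_j}/P_j)$. Eqs. (2,19), applied to one block, give

$$
Y_j\le\rho_j\big[C_{\rho_j}(\ell+\tau)-X_j\big].
$$

With Eq. (S5), the conditional means under $\tilde P_\theta$ satisfy

$$
\tilde{\mathbb E}[X_j\mid\text{past}]\le R'\ell,\qquad\tilde{\mathbb E}[Y_j\mid\text{past}]\le E(R')\ell+O(1).
$$

A block holds at most $\ell/\tau+1$ detections, so $|X_j|,|Y_j|=O(\ell)$. After subtracting the conditional means, each sum is a martingale of variance $O(n\ell^2)=O(T^{3/2})$. Also, $n\ln|\Gamma|=O(\sqrt T\ln T)$.

By Chebyshev's inequality, with $\tilde P_\theta$-probability $1-o(1)$, uniformly in $\theta$,

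$$
\tilde P_\theta\le e^{R'T+T^{4/5}}Q\qquad\text{and}\qquad\tilde P_\theta\le e^{E(R')T+T^{4/5}}P_\theta .\tag{S6}
$$

Now average over $\theta$. By Eq. (S4) and the first inequality, the event that Eq. (S6) holds without outage has tilted probability at most $Je^{-(R-R')T+T^{4/5}}=o(1)$. So Eq. (S6) and an outage occur together with tilted probability $1-o(1)$. The second inequality gives

$$
P_{\rm out}\ge(1-o(1))\,e^{-E(R')T-T^{4/5}} .
$$

The function $E$ is convex and finite on $(0,\infty)$, hence continuous. Letting $R'\uparrow R$ completes the proof. ∎

### S4 Proof of Theorem 2(b) and the Corollary

Draw a pseudo-random waveform with profile $r=r_\rho$ and chip length $\Delta=\varepsilon$. Take $T$ large enough that $2\Delta<\tau$, and put $N_{\max}=T/\tau+1$. We bound the outage probability at a fixed $\theta$, averaged over the waveform. The symbol $\kappa$ denotes constants independent of $T$ and $\theta$.

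**Estimator.** Choose $\hat\theta_1$ to maximize the product $S$ of Eq. (S2). This amounts to counting detections that fall on lit chips. Choose each later candidate to maximize $S$ among delays farther than $\Delta$ from all earlier candidates.

In an outage, $\theta$ was eligible at every step. Hence

$$
\theta,\hat\theta_1,\dots,\hat\theta_J\text{ are pairwise more than }\Delta\text{ apart},\qquad S(\hat\theta_j)\ge S(\theta)\text{ for all }j.\tag{S7}
$$

**Irregular waveforms.** Call a waveform regular if $|\int_U(\lambda_0+s-r)\,du|\le1/T$ for all intervals $U\subset[-\Theta,T]$. Since $\Delta$ is exponentially small, Eq. (S1) shows that irregular waveforms have doubly exponentially small probability.

The live set has at most $N_{\max}+1$ intervals. So a regular waveform satisfies

$$
P_\theta(y)\le\kappa\,S(\theta)\,e^{-rL}.\tag{S8}
$$

**Irregular records.** Different delays may read the same chip through different detections. To control this, call a detection *resonant* if it lies within $2\Delta$ of $t_a+t_b-t_h$, for some three earlier detections, not necessarily distinct.

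These locations are predictable and have total length at most $4\Delta N_{\max}^3$. By Eq. (4), given any history, a further resonant detection occurs with probability at most $4\lambda_1\Delta N_{\max}^3$.

Fix an integer $q$ with $qR>\rho C_\rho$. Call a record regular if it has fewer than $q$ resonant detections. For every waveform, irregular records have probability at most $(4\lambda_1\Delta N_{\max}^3)^q$. This is negligible compared with the claimed bound.

Consider two delays with $\theta'-\theta''>\Delta$. Suppose $t_i-\theta'$ and $t_j-\theta''$ lie in one chip. Then $j<i$, and $i$ determines $j$. If $(i',j')$ is another such pair with $i'<i$, then

$$
|t_i-(t_j+t_{i'}-t_{j'})|<2\Delta,
$$

so $t_i$ is resonant. In a regular record, the two delays therefore share at most $q$ chips.

**The union bound.** Fix a regular record. Condition on the $N$ chips read by $\theta$. Let $\theta_1,\dots,\theta_J$ be separated as in Eq. (S7).

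In the product $\prod_jS(\theta_j)^\beta$, at most $q(J+1)^2$ factors reuse a chip. Bound each of these by $\lambda_1^\beta\le(\lambda_1/\lambda_0)m$. The other factors are independent, each with mean $m$. The conditional mean of the product is thus at most $\kappa m^{NJ}$. By Markov's inequality,

$$
\Pr\big[S(\theta_j)\ge S(\theta)\text{ for all }j\big]\le\kappa\big[m^NS(\theta)^{-\beta}\big]^J .
$$

As a delay ranges over $[0,\Theta]$, the list of chips it reads takes at most

$$
H=N_{\max}(\Theta/\Delta+1)+1=O(Te^{RT})
$$

values. These lists depend on the record, but not on the chip values. A union bound over their $J$-tuples shows that the conditional outage probability is at most

$$
\min\Big\{1,\ \kappa\big[Hm^NS(\theta)^{-\beta}\big]^J\Big\}\le\kappa\big[Hm^NS(\theta)^{-\beta}\big]^\rho ,
$$

because $\rho\le J$.

Multiply by the right side of Eq. (S8), and average over the chips read by $\theta$. Since $1-\beta\rho=\beta$, regular waveforms and records contribute at most

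$$
\kappa H^\rho\int m^{(1+\rho)N}e^{-rL}\,dy
=\kappa H^\rho\int p_{\nu_\rho}\,e^{-\rho C_\rho(L+N\tau)}\,dy
\le\kappa H^\rho e^{-\rho C_\rho T}.
$$

The equality uses Eq. (S3) and $r=\nu_\rho+\rho C_\rho$. The inequality uses Eq. (2).

This bound holds for every $\theta$, on average over waveforms. Hence some fixed waveform satisfies it on average over $\theta$. ∎

**The Corollary.** Sec. S3 used the delay structure only in Eq. (S4). That inequality also holds for $e^{RT}$ equally likely messages. For achievability, give each message an independent chip sequence. No chips are then shared, and the calculation above applies with $J=1$ and $H=\lceil e^{RT}\rceil$. ∎
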